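# Distributed Stochastic Optimization Over Unknown Signed Random Networks: A Necessary and Sufficient Condition and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by networks whose links switch between cooperation and competition, we ask when networked nodes can minimize a sum of convex functions if each node observes only noisy subgradients and a noisy weighted sum of relative states. The weights are unknown. They may have either sign, be unbalanced, and be dependent in space and time. We define the correlation order $d\in\{1,2,\ldots,\infty\}$ of such a network through products of weights at distinct times. For bounded stationary ergodic weights and martingale difference noises, we prove that the states can be driven to a common minimizer almost surely if and only if $d<\infty$. A single algorithm succeeds on all such networks. For bounded weights forming i.i.d. blocks with independent rows, and costs with quadratic growth, the optimal almost sure rate is $k^{-1/(2d)}$ up to logarithmic factors. This rate is attained without knowledge of $d$, and every positive integer $d$ occurs.

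## I. Introduction

### A. Related work

Link noises and random changes of topology are two basic obstacles in distributed optimization. Srivastava and Nedić [2] treated additive noises over i.i.d. graphs. Using the conditional digraphs of [3], Chen, Fradkov, Fu, Fu and Li [1] allowed dependent graphs, additive and multiplicative noises, and linearly growing subgradients. They proved almost sure convergence when the conditional mean graphs are nonnegative, balanced and uniformly jointly connected. For strongly convex costs, their best bound on the mean square error is $O(k^{-1/3})$. They proposed optimization over networks with cooperative and competitive weights as a problem for future study.

For smooth strongly convex costs, mean square errors of order $k^{-1/2}$ were obtained over noisy time-varying graphs in [4] and over fading channels with symmetric average gains in [5]. Fixed unbalanced digraphs with noisy links are studied in [6], [7], and the rate in [6] is close to $1/k$. Time-varying row-stochastic digraphs are studied in [8]. All of these methods rely on nonnegative effective weights.

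For signed networks, much is known about when a given linear protocol reaches consensus ([9], [10]). Unknown constant signs of control gains can be handled by Nussbaum functions ([11]). These results do not determine on which networks optimization is possible by some algorithm.

### B. Main contribution

We answer that question for algorithms that use the same measurements as the algorithm of [1].

I. We give a necessary and sufficient condition. A bounded stationary ergodic network is solvable exactly when its correlation order is finite (Theorem 3.1). Neither nonnegativity nor balance is needed, and all mean weights may vanish. The condition detects spatial dependence: two networks can have the same law on each link while only one of them is solvable (Example 3.2).

II. We determine the optimal exponent. For i.i.d. blocks with independent rows and correlation order $d$, the error $O(k^{-1/(2d)}\ln^{11}k)$ is attainable almost surely, and $O(k^{-1/(2d)}/\ln k)$ is not (Theorem 3.2).

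III. The positive results hold under pathwise conditions that need no stationarity. The networks of [1] admit the centralized exponent $1/2$ for the distance to the minimizer, even after balance and nonnegativity are dropped. Weights that switch arbitrarily but are held for two steps admit the exponent $1/4$, which is optimal.

Several ingredients have predecessors. Sequences whose products at distinct times have zero mean are the multiplicative systems of Alexits [14], and our lower bound uses an expansion of Riesz product type. Noise uncertainty is known to prevent the detection of weak signals ([12]). The case $d=2$ parallels the quadratic low-SNR capacity of peak-limited noncoherent channels ([13]). The algorithms use spreading codes, forwarding of quantized observations ([15]), the proximal point method ([16]), and cutting planes with quantized gradients ([17]).

### C. Notations and symbols

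$\|\cdot\|$: the Euclidean or spectral norm; $B(z,r)$: the closed ball with center $z$ and radius $r$; $\mathcal V=\{1,\ldots,N\}$, $N\ge2$: the set of nodes; cut: a nonempty proper subset of $\mathcal V$; $C$: a deterministic constant that may change between occurrences. Constants in almost sure $O(\cdot)$ bounds may be random.

## II. Problem formulation

The nodes are to solve
$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is convex. Let $f^*$ be the optimal value and $\mathcal X^*$ the set of minimizers.

The link from $j$ to $i\ne j$ has a random weight $a_{ij}(k)\in\mathbb R$ at time $k$. Put $a_{ii}(k)=-\sum_{j\ne i}a_{ij}(k)$, so that $A(k)=[a_{ij}(k)]$ is the negative of the generalized Laplacian. Node $i$ has a state $x_i(k)\in\mathbb R^n$ and measures
$$y_i(k)=\sum_{j\neq i}a_{ij}(k)\big(x_j(k)-x_i(k)\big)+w_i(k)=\sum_{j}a_{ij}(k)x_j(k)+w_i(k).\tag{2}$$
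It also measures $g_i(x_i(k))+\zeta_i(k)$, where $g_i$ is a measurable selection of $\partial f_i$. It does not observe the weights. We write $X(k)$, $w(k)$ and $\zeta(k)$ for the stacked vectors.

The nodes share public random numbers $\omega(k)$, uniform on $[0,1]$. Each $\omega(k)$ is independent of the collection formed by the whole weight sequence, the earlier public numbers and the earlier noises. It may be split into finitely many independent variables, used in succession.

A *distributed algorithm* specifies $x_i(k)$ as a measurable function of $\omega(0),\ldots,\omega(k)$ and of node $i$'s measurements before time $k$. Let $\mathcal F(k)$ be generated by the whole weight sequence, by $\omega(0),\ldots,\omega(k)$, and by the noises before time $k$.

**Assumption 2.1.** The set $\mathcal X^*$ is nonempty, and $\|g_i(x)\|\le C(1+\|x\|)$ for all $i$ and $x$.

**Assumption 2.2.** For all $k$, $E[\|A(k)\|^2\mid A(0),\ldots,A(k-1)]\le C$ a.s.

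**Assumption 2.3.** Given $\mathcal F(k)$, the noises $w(k)$ and $\zeta(k)$ have mean zero, and
$$E[\|w(k)\|^2\mid\mathcal F(k)]\le C(1+\|A(k)\|^2)(1+\|X(k)\|^2),\qquad E[\|\zeta(k)\|^2\mid\mathcal F(k)]\le C(1+\|X(k)\|^2).$$

**Remark 2.1.** The hypotheses of [1, Theorem 3.1] imply these assumptions. There $w_i=\sum_j a_{ij}\psi_{ji}(x_j-x_i)\xi_{ji}$, and conditional independence of the noises from the current and future graphs allows conditioning on the whole weight sequence. The algorithm of [1] uses the network only through $y_i(k)$.

A network is *solvable* if some distributed algorithm makes all states converge a.s. to a common random point of $\mathcal X^*$, for all costs and noises satisfying Assumptions 2.1 and 2.3.

A *pattern* of order $p\ge1$ is a list $\pi=((t_l,i_l,j_l))_{l=1}^p$ with integer times $0\le t_1<\cdots<t_p$, receivers $i_l\in\mathcal V$ and senders $j_l\in\mathcal V$. Put
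$$a_\pi(k)=\prod_{l=1}^p a_{i_lj_l}(k+t_l).$$
Assumption 2.2 gives $E[a_\pi(k)^2]\le C^p$. We use the following terms.

- An index $l$ is *relayed* if $i_l=j_{l'}$ for some $l'>l$. Otherwise it is *terminal*.
- A pattern *enters* a cut $U$ if all terminal receivers lie in $U$ and some sender lies outside $U$.
- A pattern is *local* if all its receivers coincide.

For example, a pattern of order one enters $U$ exactly when it is a link from outside $U$ into $U$.

**Definition 2.1.** With $\min\emptyset=\infty$, the *correlation order* of the network is
$$d=\max_{\text{cuts }U}\ \min\{\text{order of }\pi:\ \pi\text{ enters }U,\ E[a_\pi(0)]\ne0\}.\tag{3}$$

The *blocks* of length $h$ are $(A(uh),\ldots,A(uh+h-1))$, $u\ge0$. A network is *block ergodic* if its blocks of some length form a stationary ergodic sequence.

To cover nonstationary networks, we use time averages. For multiples $k,L$ of $h$ and a pattern with $t_p<h$, put
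$$\Gamma^h_{k,L}(\pi)=\frac hL\sum_{s\in[k,k+L)\cap h\mathbb Z}a_\pi(s).$$
We consider two conditions.

**(C1)** Almost surely there are $h\ge1$, $\theta\in(0,1]$ and $k_0\ge1$ with the following property. For all multiples $k\ge k_0$ and $L\ge k$ of $h$, every cut is entered by a pattern with $t_p<h$ and $|\Gamma^h_{k,L}(\pi)|\ge\theta$.

**(C2)** (with order $\bar p$) The same statement holds for all $L\ge k^{3/4}$, with local patterns of order at most $\bar p$.

Let $\pi+t$ denote $\pi$ translated in time by $t$. If $h$ divides $H$, and $H$ divides $k$ and $L$, then
$$\Gamma^h_{k,L}(\pi)=\frac hH\sum_{u=0}^{H/h-1}\Gamma^H_{k,L}(\pi+uh).\tag{4}$$
Thus $h$ can be replaced by any multiple of itself, using translates of the same patterns.

## III. Main results

### A. The algorithms

We use two algorithms, which depend only on $N$ and $n$. Both run in stages $m=1,2,\ldots$ on a deterministic timetable. Each node keeps a *base point*, initially zero. Its state equals its base point except during the probes described below.

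Let $h_m=\max\{h:h!\le m\}$ and $H_m=h_m!$. Note that $c^{h_m}=o(m)$ for each constant $c$. The *slots* of stage $m$ are intervals $[uH_m,(u+1)H_m)$, and the stage begins by waiting for the start of a slot.

In a *broadcast*, each node rounds a vector toward zero, coordinatewise, to the grid $2^{-m}\mathbb Z^n\cap[-2^m,2^m]^n$. The result is its *word*, of $4nm$ bits. The nodes then try to learn all $N$ words. A node knows its own word and uses zero for any word it fails to decode. The two algorithms differ only in how they broadcast.

**Outer loop.** Put $\eta_m=m^42^{-m/2}$ and $\delta_m=4m\eta_m$. In stage $m$, each node performs the following steps with the words it has decoded.

1. Broadcast the base points. Let $z$ be the projection of node 1's word onto $B(0,m)$.

2. For $r=2^{1-m},2^{2-m},\ldots,1$, set $K_0=B(z,r)$ and do the following for $s=1,\ldots,m^2$. Move the base point to the centroid $c_s$ of $K_{s-1}$, average the subgradient measurements over $2^m$ slots, and broadcast the averages. Let $\hat g_s$ be the sum of the $N$ words plus $(c_s-z)/m$, and set
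$$K_s=\{x\in K_{s-1}:\langle\hat g_s,c_s-x\rangle\ge0\}.$$
After these $m^2$ steps, let $q_r$ be the point nearest to $z$ among the $q\in B(z,r)$ that satisfy
$$\langle\hat g_s,c_s-q\rangle\ge\frac{\|c_s-q\|^2}{2m}-\frac{m\eta_m^2}{2},\qquad s=1,\ldots,m^2.\tag{5}$$
If there is no such point, set $q_r=z$.

3. At the first $r$ for which $\|q_r-z\|<r-\delta_m$ or $r=1$, move the base point to $q_r$. Carry out the remaining averages and broadcasts of the stage at this point, and ignore their results.

**Frames.** A broadcast is made of *frames*, each consisting of some number $M$ of consecutive slots. During a frame, every node $i$ has a fixed base point, an amplitude $\epsilon_i\le1$, and a bit string called its *record*. All records have a common known length. An *item* is a statement of the form "bit $\beta$ of node $j$'s record equals $e$", with $e\in\{0,1\}$. Each node *holds* a set of items, which is fixed during the frame.

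Let $\Pi_m$ be the set of patterns with $t_p<H_m$ and $t_p-t_1<h_m$. Then $|\Pi_m|\le H_m(1+N^2)^{h_m}=O(m^2)$. A *task* consists of a pattern in $\Pi_m$, one of its indices $l_0$, and an item. Let $\chi=1$ if node $j_{l_0}$ holds the item, and $\chi=0$ otherwise. Put $\chi_{l_0}=\chi$, and $\chi_l=1$ for $l\ne l_0$.

At the start $k$ of each slot, a task is drawn publicly and uniformly from the set $\mathcal T$ of tasks. At time $k+t_l$, a fresh public fair sign $\sigma_l$ is drawn. For this one step, node $j_l$ displaces the first coordinate of its state by
$$\epsilon_{j_l}\chi_l\sigma_lV_l.\tag{6}$$
Let $y_l$ denote the first coordinate of $y_{i_l}(k+t_l)$. Each slot has a *score* $W$. The signs $V_l$ and the score are specified below. For each task $\tau$, set
$$Z_\tau=\frac{|\mathcal T|}{M}\sum_{\text{slots with task }\tau}W.\tag{7}$$

**Algorithm 1 (relay broadcasts).** All amplitudes equal $\epsilon=2^{-m}$. Put $\Lambda_l=\epsilon^{-3^l}$ and $\gamma_l=\prod_{l'\le l}(\epsilon/\Lambda_{l'})$. After $y_l$ is measured, a fresh variable $\upsilon_l$, uniform on $[-1,1]$, is drawn, and node $i_l$ computes
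$$Y_l=\sigma_l\operatorname{sgn}(y_l-\Lambda_l\upsilon_l).$$
Let $\nu(l)$ be the first $l'>l$ with $j_{l'}=i_l$, with $\nu(l)=\infty$ for terminal $l$. Define
$$V_l=\prod_{l':\,\nu(l')=l}Y_{l'},\qquad W=\gamma_p^{-1}\prod_{l\text{ terminal}}Y_l.$$
Node $j_l$ can compute $V_l$ from its own earlier measurements. A node's *log* of a frame lists, for every slot, the product of its own terminal signs $Y_l$. Empty products equal one.

A broadcast has $N-1$ frames. In frame $s$, a node's record is its word followed by its logs of frames $1,\ldots,s-1$. It holds exactly the true items about its own record. The number $M$ is the least integer that is at least $2^m|\mathcal T|^2\gamma_{h_m}^{-2}$ and at least the starting time of the frame.

Node $v$ decodes backward, starting from $U_{N-1}=\{v\}$. Suppose it has the words and the logs of frames $1,\ldots,s$ of the nodes in $U_s$. For frame $s$, it computes $Z_\tau$ for each task whose terminal receivers lie in $U_s$, and accepts the task's item if $|Z_\tau|>1/m$. It forms $U_{s-1}$ by adding to $U_s$ the nodes whose records are determined by the accepted items.

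**Algorithm 2 (direct broadcasts).** Only tasks with local patterns are used. Set
$$M=2^m,\qquad V_l=1,\qquad W=\prod_{l=1}^p\sigma_ly_l.$$
The receiver of a pattern can then compute $Z_\tau$ by itself.

A broadcast starts with all amplitudes equal to $2^{-m}$. It has $2m$ *rounds* of $N-1$ frames each. At the start of a round, a node's record is its word together with the binary exponent of its amplitude, and it holds exactly the true items about that record. After each frame, the receiver of a task of order $p$ adds the task's item to its set if $|Z_\tau|>m^{8p}2^{-m/2}$.

A node *succeeds* in the round if its items then determine all $N$ records. In that case it stores the words and adopts the largest recorded amplitude. Otherwise it doubles its amplitude. Amplitudes are capped at one.

### B. A necessary and sufficient condition

For the negative results we use *test problems* indexed by $\vartheta\in\mathbb R^n$. One node $j_0$ has $f_{j_0}(x)=\frac12\|x-N\vartheta\|^2$, and all others have $f_i(x)=\frac12\|x\|^2$. The minimizer is $\vartheta$, and the gradients are exact. The noise $w$ is the error of an unbiased quantizer and is bounded by $2b$ in each coordinate, where $b>0$ is arbitrary. The node $j_0$ and the quantizer are specified in Appendix B. Neither depends on the algorithm.

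**Theorem 3.1.** Let Assumptions 2.1–2.3 hold.

(i) Suppose that (C1) holds, or that the network is block ergodic with $d<\infty$. Then, under Algorithm 1, there is a random $z^*\in\mathcal X^*$ such that $x_i(k)\to z^*$ a.s. for all $i$.

(ii) Suppose that the weights are uniformly bounded and $d=\infty$. Then, for every distributed algorithm and all but countably many $\vartheta$, the probability that all states converge to $\vartheta$ in the test problem is zero.

In particular, a bounded block ergodic network is solvable if and only if $d<\infty$.

The proof rests on four lemmas, which are proved in the appendices. Assumptions 2.1–2.3 are in force from now on.

**Lemma 3.1.** Suppose that, a.s., every node decodes every broadcast correctly in all sufficiently late stages. Then the base points converge a.s. to a common $z^*\in\mathcal X^*$. Suppose also that every point of $\mathcal X^*$ has a neighbourhood on which, for some $\mu>0$,
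$$f(x)-f^*\ge\mu\operatorname{dist}^2(x,\mathcal X^*).\tag{8}$$
Then all base points of stage $m$ are a.s. within $O(\delta_m)$ of $z^*$.

**Lemma 3.2.** Under (C1), a.s., every broadcast of Algorithm 1 is decoded correctly by every node in all sufficiently late stages.

**Lemma 3.3.** A block ergodic network with $d<\infty$ satisfies (C1).

**Lemma 3.4.** Let the weights be uniformly bounded. There is $\varrho>0$ with the following property. Let $\varepsilon(k)\in[0,\varrho]$ be deterministic, and suppose that one of the following holds:

(a) $d=\infty$;

(b) $d<\infty$, the blocks of some length $h$ are independent, and $\sum_k\varepsilon(k)^{2d}<\infty$.

Then, for every distributed algorithm and all but countably many $\vartheta$, the test problem satisfies
$$P\Big\{x_i(k)\to\vartheta\text{ for all }i,\ \ \max_{i,j}\|x_i(k)-x_j(k)\|\le\varepsilon(k)\text{ for all large }k\Big\}=0.$$

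**Proof of Theorem 3.1.** In (i), Lemma 3.3 shows that (C1) holds in either case. By Lemmas 3.2 and 3.1, the base points converge to a common minimizer. In stage $m$, the states are within $2^{-m}$ of the base points. This proves (i).

For (ii), apply Lemma 3.4(a) with $\varepsilon(k)=\varrho$. States with a common limit are eventually within $\varrho$ of each other. ∎

### C. Convergence rates

**Theorem 3.2.**

(i) Suppose that (C2) holds with order $\bar p$. Then, under Algorithm 2, all states converge a.s. to a common $z^*\in\mathcal X^*$. If (8) holds, in particular if $f$ is strongly convex, then
$$\max_i\|x_i(k)-z^*\|=O\big(k^{-1/(2\bar p)}\ln^{11}k\big)\quad\text{a.s.}\tag{9}$$

(ii) Suppose that the weights are uniformly bounded, the blocks of some length are independent, and $d<\infty$. Then, for every distributed algorithm and all but countably many $\vartheta$, the test problem satisfies
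$$\limsup_{k\to\infty}\ k^{1/(2d)}(\ln k)\max_i\|x_i(k)-\vartheta\|=\infty\quad\text{a.s.}\tag{10}$$

(iii) Suppose that the blocks of length $h$ are i.i.d. and $d<\infty$. If $h=1$, or if the $N$ row processes of $A(k)$ are independent, then (C2) holds with order $d$. For such networks with bounded weights, the optimal almost sure exponent is therefore exactly $1/(2d)$.

We need two further lemmas, proved in Appendix A.

**Lemma 3.5.** Under (C2) with order $\bar p$, a.s., every broadcast of Algorithm 2 is decoded correctly by every node in all sufficiently late stages. The amplitudes in stage $m$ are a.s. $O(m^82^{-m/(2\bar p)})$.

**Lemma 3.6.** Let $A(k)$ be adapted to a filtration $\mathcal H(k)$, and let $\pi$ have $t_p<h$. Replace each $a_\pi(s)$ in $\Gamma^h_{k,L}(\pi)$ by $E[a_\pi(s)\mid\mathcal H(s-1)]$. The resulting change tends to zero a.s. as $k\to\infty$, uniformly in $L\ge k^{3/4}$.

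**Proof of Theorem 3.2.** (i) Convergence follows from Lemmas 3.5 and 3.1. Under (8), they bound the error in stage $m$ by $O(m^82^{-m/(2\bar p)})$.

A stage has $m^3$ averaging periods and $O(m^4)$ frames, each lasting between $2^m$ and $m2^m$ steps. A time $k$ in stage $m\ge2$ therefore satisfies
$$2^{m-1}\le k\le Cm^52^m.\tag{11}$$
Hence the error is $O(m^{8+5/(2\bar p)}k^{-1/(2\bar p)})$ with $m=O(\ln k)$, which gives (9).

(ii) Put $e(k)=k^{-1/(2d)}/\ln k$ for $k\ge2$. Then $\sum_ke(k)^{2d}<\infty$. If the upper limit in (10) is finite, the event in Lemma 3.4 occurs with $\varepsilon(k)=\min\{ce(k),\varrho\}$ for some positive integer $c$. Apply Lemma 3.4(b) for each $c$ and take the countable union of the exceptional sets.

(iii) Fix a cut $U$ and an entering pattern of order at most $d$ with nonzero mean. Let $l$ be the last index with $j_l\notin U$. Then $i_l\in U$, because $i_l$ is either a terminal receiver or a later sender.

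The mean of the pattern factors over blocks. When the rows are independent, it also factors over receivers. Every factor is nonzero. The factor containing $l$ corresponds to a local pattern of order at most $d$ that enters $U$ and lies within one block. Translate it to the first block and apply Lemma 3.6 with the natural filtration of the weights. This gives (C2). ∎

### D. Special cases

**Corollary 3.1 (conditional digraphs).** Let $A(k)$ be adapted to $\mathcal H(k)$. Suppose that there are $h\ge1$, $\theta>0$ and signs $\varsigma_{ij}\in\{\pm1\}$, all unknown to the nodes, such that for every cut $U$ and every $u\ge0$,
$$\sum_{t=0}^{h-1}\ \sum_{i\in U,\,j\notin U}\varsigma_{ij}E[a_{ij}(uh+t)\mid\mathcal H(uh-1)]\ge\theta\quad\text{a.s.}\tag{12}$$
Then Theorem 3.2(i) applies with $\bar p=1$.

*Proof.* Average (12) over a window and use Lemma 3.6. For large $k$, one of the at most $hN^2$ entering patterns of order one has $|\Gamma^h_{k,L}|\ge\theta/(2hN^2)$. ∎

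The networks of [1, Theorem 3.1] satisfy (12) with all $\varsigma_{ij}=1$. Indeed, the left side is then the quadratic form of the summed conditional symmetrized Laplacians at the indicator vector of $U$. For balanced nonnegative graphs it is at least $\lambda_2|U|(N-|U|)/N$, where $\lambda_2$ is the second smallest eigenvalue of that sum.

**Corollary 3.2 (i.i.d. weights).** A bounded i.i.d. network is solvable if and only if the digraph $\{(j,i):j\ne i,\ E[a_{ij}(0)]\ne0\}$ is strongly connected. In that case the optimal exponent is $1/2$.

*Proof.* Strong connectivity gives $d=1$. Otherwise some cut has no entering link with nonzero mean, and the factorization in the proof of Theorem 3.2(iii) gives $d=\infty$. Apply Theorems 3.1 and 3.2. ∎

**Corollary 3.3 (arbitrary switching).** Let $A(k)$ be any uniformly bounded sequence with $A(2u+1)=A(2u)$ for all $u$. Suppose that, for some even $h$ and some $\theta>0$,
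$$\sum_{t=0}^{h-1}\ \sum_{i\in U,\,j\notin U}a_{ij}(uh+t)^2\ge\theta$$
for all cuts $U$ and all $u$. Then Theorem 3.2(i) applies with $\bar p=2$. The exponent $1/4$ cannot be improved for this class.

*Proof.* Each square is the value of a local pattern $((2s,i,j),(2s+1,i,j))$. Averaging over a window gives (C2) with order two. Optimality follows from the next example with $d=2$. ∎

**Example 3.1 (every order occurs).** Fix a strongly connected digraph and an integer $d\ge1$. On each link and in each block of length $d$, independently choose weights uniformly from the sign vectors in $\{\pm1\}^d$ whose product is one.

A nonempty product of fewer than $d$ link weights at distinct times has mean zero. The same holds when diagonal entries are included, since these are linear combinations of link weights. The product over a full block on one link equals one. Thus the correlation order is $d$, and the optimal exponent is $1/(2d)$.

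**Example 3.2 (spatial dependence matters).** Let $N=2$, and let $\alpha_u,\alpha'_u$ be independent fair signs. Put
$$a_{21}(2u)=a_{12}(2u+1)=\alpha_u,\qquad a_{12}(2u)=a_{21}(2u+1)=\alpha'_u.$$
The pattern $((0,2,1),(1,1,2))$ enters $\{1\}$ and has mean one. Its mirror image enters $\{2\}$, so the network is solvable.

Each link by itself carries i.i.d. fair signs. If the two links were independent, the network would be unsolvable by Corollary 3.2. The difference is that node 2 can send back what it has just measured, so that the unknown sign is applied twice and cancels.

### E. Discussion on the assumptions

**Remark 3.1.** Unlike the recursion in [1], our algorithms use node labels, the value of $N$, and public random numbers. They also compute centroids, and Algorithm 1 is very slow. Their purpose is to identify what is attainable. The lower bounds allow these resources, as well as private randomization and full knowledge of the law of the network.

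**Remark 3.2.** Necessity is relative to the noise class of Assumption 2.3, in which the noise law may depend on the signal. This is the case for dithered quantization ([19]), one of the motivating examples in [1]. If the noise is instead independent with a known variance, the received energy carries additional information, as exploited in [5]. Also, (10) concerns sample paths. We make no claim about optimal mean square rates.

## IV. Conclusions

For bounded block ergodic signed networks, distributed optimization under martingale difference noises is possible exactly when every cut is entered by a nonvanishing correlation of the weights. For i.i.d. blocks with independent rows, the order of these correlations determines the optimal almost sure exponent.

With dependent rows, Theorem 3.2(ii) still gives a lower bound, but the exact exponent remains open. It is also open whether public randomness can always be avoided.

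## Appendix A. Proofs of Lemmas 3.1–3.3, 3.5 and 3.6

**Proof of Lemma 3.1.** Whatever decoding errors occur, all states in stage $m$ have norm at most $m+2$. By induction, node 1's base point has norm at most $m-1$ at the start of stage $m$. The projection in Step 1 therefore leaves its true word unchanged.

By Assumption 2.3, each of the $Nm^3$ subgradient averages in stage $m$ has mean square error $O(m^22^{-m})$. By Chebyshev's inequality, the probability that some error exceeds $\eta_m/(2N)$ is $O(m^{-3})$, which is summable. The true subgradients are $O(m)$, so outside this event rounding adds at most $\sqrt n\,2^{-m}$ to each error for large $m$.

Consequently, a.s. in all late stages, the nodes share the same $z=z_m$ and perform identical computations. Each $\hat g_s$ is within $\eta_m$ of a subgradient at $c_s$ of
$$\varphi(x)=f(x)+\frac{\|x-z\|^2}{2m},$$
and $\|\hat g_s\|\le Cm$.

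*Accuracy for one radius.* Let $u(r)$ minimize $\varphi$ over $B(z,r)$. For $g\in\partial\varphi(c_s)$, strong convexity gives $\langle g,c_s-u(r)\rangle\ge\|c_s-u(r)\|^2/m$. Since
$$\frac{t^2}{m}-\eta_mt\ge\frac{t^2}{2m}-\frac{m\eta_m^2}2,$$
the point $u(r)$ satisfies (5). The feasible set is thus nonempty, and $q_r$ satisfies (5) too.

Suppose that $\|q_r-u(r)\|>\delta_m$, and let $\bar q$ be the midpoint of these two points. Averaging their inequalities (5) gives, for every $s$,
$$\langle\hat g_s,c_s-\bar q\rangle\ge\frac{\|q_r-u(r)\|^2}{8m}-\frac{m\eta_m^2}{2}>m\eta_m^2.$$
So no $\hat g_s$ vanishes. Since $r\le1$ and $\|\hat g_s\|\le Cm$, the set $K_{m^2}$ contains $\bar q+2^{-m}(B(z,r)-\bar q)$ for large $m$.

Grünbaum's theorem [18] states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $2^{-mn}\le(1-1/e)^{m^2}$, which is false for large $m$. We conclude that
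$$\|q_r-u(r)\|\le\delta_m.\tag{A.1}$$

*Choice of the radius.* Write $u_m=u(1)$. If $\|q_r-z\|<r-\delta_m$, then $u(r)$ is interior to $B(z,r)$, so $u(r)=u_m$. Hence the final base point is within $\delta_m$ of $u_m$, and after rounding,
$$\|z_{m+1}-u_m\|\le2\delta_m.\tag{A.2}$$
By (A.1), the stopping test is met as soon as $r>\|u_m-z_m\|+2\delta_m$. All base points of stage $m$ therefore lie in
$$B\big(z_m,\ 2\|u_m-z_m\|+4\delta_m\big).\tag{A.3}$$

*Convergence.* The optimality condition for $u_m$ is $\lambda_m(z_m-u_m)\in\partial f(u_m)$. Here $\lambda_m\ge1/m$, with equality if $\|u_m-z_m\|<1$. For $x^*\in\mathcal X^*$, this gives
$$0\le f(u_m)-f^*\le\lambda_m\langle z_m-u_m,u_m-x^*\rangle,\tag{A.4}$$
and hence
$$\|u_m-x^*\|^2+\|u_m-z_m\|^2\le\|z_m-x^*\|^2.\tag{A.5}$$

Since $\sum_m\delta_m<\infty$, (A.2) and (A.5) show that $\|z_m-x^*\|$ converges for every $x^*\in\mathcal X^*$, and that $\|u_m-z_m\|\to0$. Then $\lambda_m=1/m$ eventually, and (A.4) gives $f(u_m)\to f^*$. The bounded sequence $z_m$ thus has a cluster point $z^*\in\mathcal X^*$. Since $\|z_m-z^*\|$ converges, $z_m\to z^*$. By (A.3), all base points converge to $z^*$.

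*Rate.* Write $D(x)=\operatorname{dist}(x,\mathcal X^*)$. By (A.5), $\|u_m-z_m\|\le D(z_m)$. Take $x^*$ nearest to $u_m$ in (A.4) and use (8). For large $m$, this gives $D(u_m)\le D(z_m)/(\mu m)$. Hence
$$D(z_{m+1})\le\frac{D(z_m)}{\mu m}+2\delta_m.$$
As $\delta_{m+1}/\delta_m\to2^{-1/2}$, we obtain $D(z_m)=O(\delta_m)$. Therefore $\|z_{m+1}-z_m\|=O(\delta_m)$, and summation gives $\|z_m-z^*\|=O(\delta_m)$. Now apply (A.3). ∎

**Estimates common to both algorithms.** Consider a slot starting at time $k$ with task $\tau$. Write $a_l=a_{i_lj_l}(k+t_l)$ and $\kappa_l=1+\|A(k+t_l)\|^2$. Let $E_l$ denote conditional expectation given all weights and everything generated before $\sigma_l$.

The base points and $V_l$ are fixed before $\sigma_l$ is drawn, and the noise has mean zero after it is drawn. Thus (2), (6) and Assumptions 2.2–2.3 give
$$E_l[\sigma_ly_l]=\epsilon_{j_l}\chi_lV_la_l,\qquad E_l[y_l^2]\le Cm^2\kappa_l,\qquad E\prod_{l=1}^p\kappa_l\le C^p.\tag{A.6}$$

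Let $\bar W_\tau(k)$ be the conditional mean of the score given all weights, the history before the slot, and the choice of task $\tau$. The variables $|\mathcal T|\mathbf 1_{\{\text{task}=\tau\}}W-\bar W_\tau(k)$ are martingale differences over the slots of a frame. Therefore
$$E\Big[\Big(Z_\tau-\frac1M\sum_k\bar W_\tau(k)\Big)^2\Big]\le\frac{|\mathcal T|}{M}\max_kE[W^2\mid\text{task}=\tau],\tag{A.7}$$
where $k$ runs over the starting times of those slots.

Write $\Gamma(\pi)=M^{-1}\sum_ka_\pi(k)$ for the same frame. In Algorithm 1, the length of a frame is at least its starting time. In Algorithm 2, by (11), it is eventually at least the power $3/4$ of its starting time. Also, any fixed $h$ eventually satisfies $h\le h_m$ and divides $H_m$.

By (4), condition (C1) for Algorithm 1, or (C2) for Algorithm 2, thus gives the following in every frame of a late stage:
$$\text{every cut is entered by some }\pi\in\Pi_m\text{ with }|\Gamma(\pi)|\ge\theta.\tag{A.8}$$
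Under (C2), this pattern is local and has order at most $\bar p$.

**Proof of Lemma 3.2.** For $\upsilon$ uniform on $[-1,1]$, the mean of $\operatorname{sgn}(t-\upsilon)$ is the projection of $t$ onto $[-1,1]$. This differs from $t$ by at most $t^2$. By (A.6),
$$\Big|E_l[Y_l]-\frac{\epsilon}{\Lambda_l}\chi_lV_la_l\Big|\le\frac{Cm^2\kappa_l}{\Lambda_l^2}.$$

Put $W_0=1$ and $W_l=\gamma_l^{-1}\prod_{l'\le l,\ \nu(l')>l}Y_{l'}$. Then $W_p=W$. Since the $Y_{l'}$ are signs, we have
$$W_l=\frac{\Lambda_l}{\epsilon}W_{l-1}V_lY_l.$$
Moreover, $(\gamma_l\Lambda_l^2)^{-1}=\epsilon^{(3^l+3)/2-l}\le\epsilon^2$. It follows that
$$|E_l[W_l]-\chi_la_lW_{l-1}|\le Cm^2\epsilon^2\kappa_l.$$
Iterating, and using $|a_l|\le\kappa_l$ and $\kappa_l\ge1$, we obtain
$$|\bar W_\tau(k)-\chi a_\pi(k)|\le Cm^24^{-m}p\prod_{l=1}^p\kappa_l.\tag{A.9}$$

The right side of (A.9) depends on the task only through $\pi$. Since $p\le h_m$, its mean is $O(m^34^{-m})$. Stage $m$ has $O(m^2)$ patterns and $O(m^3)$ frames. By Markov's inequality, the probability that some frame average of this right side exceeds $1/(2m)$ is $O(m^94^{-m})$.

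Next, $W^2\le\gamma_{h_m}^{-2}$. By the choice of $M$, the right side of (A.7) is at most $2^{-m}/|\mathcal T|$. The probability that some deviation in (A.7) exceeds $1/(2m)$ during stage $m$ is therefore $O(m^52^{-m})$. By the Borel–Cantelli lemma, a.s., all tasks in all frames of late stages satisfy
$$|Z_\tau-\chi\Gamma(\pi)|\le1/m.\tag{A.10}$$

Consider the decoding at a node $v$ in such a stage, with $m>2/\theta$. Suppose that its information about $U_s$ is correct, as it is for $s=N-1$. By (A.10), an accepted item has $\chi=1$ and is therefore true. So its information about $U_{s-1}$ is correct too.

If $U_s\ne\mathcal V$, take the pattern given by (A.8) for this cut and an index $l_0$ with $j_{l_0}\notin U_s$. Every item held by $j_{l_0}$ then has a computable statistic with $|Z_\tau|\ge\theta-1/m>1/m$. Hence $j_{l_0}\in U_{s-1}$. After $N-1$ steps, $U_0=\mathcal V$. ∎

**Proof of Lemma 3.3.** Let the blocks of length $h_0$ be stationary and ergodic. Fix a cut and an entering pattern $\pi$ with $\bar\xi=E[a_\pi(0)]\ne0$. The sequence $\xi_u=a_\pi(uh_0)$ is stationary, ergodic and integrable. By Birkhoff's theorem, the limits
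$$\xi^{q,r}=\lim_{K\to\infty}\frac1K\sum_{u<K}\xi_{qu+r},\qquad 0\le r<q,$$
exist a.s. They satisfy $E|\xi^{q,r}|\le E|\xi_0|$ and $\sum_r\xi^{q,r}=q\bar\xi$.

The translate $\pi+rh_0$ lies in $[0,qh_0)$ for all but at most $t_p$ values of $r$. By Markov's inequality, the probability that $\xi^{q,r}=0$ for all translates lying in this interval is at most
$$\frac{t_pE|\xi_0|}{q|\bar\xi|}.$$
This tends to zero as $q\to\infty$. Thus, a.s., there are $h=qh_0$ and an entering pattern $\pi'$ within $[0,h)$ for which $\Gamma^h_{0,L}(\pi')$ has a nonzero limit.

Since $L\Gamma^h_{k,L}=(k+L)\Gamma^h_{0,k+L}-k\Gamma^h_{0,k}$, the averages $\Gamma^h_{k,L}(\pi')$ tend to the same limit as $k\to\infty$, uniformly in $L\ge k$. There are finitely many cuts, and (4) lets us choose a common $h$ for them. ∎

**Proof of Lemma 3.5.** Iterating (A.6) gives
$$\bar W_\tau(k)=\chi a_\pi(k)\prod_l\epsilon_{j_l},\qquad E[W^2\mid\text{task}=\tau]\le(Cm^2)^p.$$
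There are $O(m)$ items, so $|\mathcal T|=O(m^4)$. A stage has $O(m^4)$ frames. Put $\Delta_p=m^{8p}2^{-m/2}$. By (A.7), the probability that
$$\Big|Z_\tau-\chi\Gamma(\pi)\prod_l\epsilon_{j_l}\Big|\le\Delta_p\tag{A.11}$$
fails somewhere in stage $m$ is at most $Cm^{12}\max_{p\ge1}(Cm^{-14})^p=O(m^{-2})$. Hence (A.11) holds a.s. throughout all late stages.

In such a stage, a node adds an item only if another node holds it. All held items are therefore true, and a node that succeeds has the correct records.

Put $\epsilon_*=(3/\theta)m^82^{-m/(2\bar p)}$, and take $m$ so large that $4\epsilon_*<1$. Suppose that all amplitudes in a round are at least $\epsilon_*$. Given a true item that is not yet held by every node, apply (A.8) to the set of nodes that do not hold it. For some task carrying this item, with its receiver in that set,
$$|Z_\tau|\ge\theta\epsilon_*^p-\Delta_p\ge2\Delta_p.$$
The item thus reaches a new node in each frame until all nodes hold it. So every node succeeds in this round.

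It remains to control the amplitudes. Let $\overline\epsilon$ and $\underline\epsilon$ be the largest and smallest amplitudes in a round. All amplitudes are powers of two. If $\overline\epsilon\le2\underline\epsilon$, then every updated amplitude lies in $\{\overline\epsilon,2\overline\epsilon\}$. Thus $\overline\epsilon\le2\underline\epsilon$ holds in every round, and neither quantity decreases.

The maximum can increase only after some node fails, and a failure requires $\underline\epsilon<\epsilon_*$. Hence $\overline\epsilon<4\epsilon_*$ throughout the broadcast. This is the required amplitude bound, and the cap is never reached.

Finally, a round with a failure at least doubles $\overline\epsilon\,\underline\epsilon$. If the two are equal, the maximum doubles. Otherwise the minimum at least doubles. The product starts at $2^{-2m}$ and stays below one, so fewer than $2m$ rounds contain a failure. In some round, therefore, every node succeeds. ∎

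**Proof of Lemma 3.6.** The variables
$$D_u=a_\pi(uh)-E[a_\pi(uh)\mid\mathcal H(uh-1)]$$
are martingale differences with bounded second moments. Hence $\sum_{u\ge1}u^{-2/3}D_u$ converges a.s., and Kronecker's lemma gives $\sum_{u<K}D_u=o(K^{2/3})$. For $L\ge k^{3/4}$, the change in the window average is therefore $O((k+L)^{2/3}/L)=O(L^{-1/9})$. ∎

## Appendix B. Proof of Lemma 3.4

*The test problem.* By (3), there is a cut $U$ such that every entering pattern of order less than $d$ has mean zero. Fix $v\in U$ and $j_0\notin U$.

Let $s\in\mathbb R^{Nn}$ be the stacked noiseless signal in (2). The quantizer has outputs in the countable set $\mathcal Y=(b(2\mathbb Z+1))^{Nn}$. If $\|s\|_1\le b/2$, it returns $y\in\{\pm b\}^{Nn}$ with probability
$$2^{-Nn}\big(1+b^{-2}\langle y,s\rangle\big).\tag{B.1}$$
Otherwise it rounds each coordinate, independently and without bias, to an adjacent odd multiple of $b$.

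In both cases, the output has mean $s$ and error at most $2b$ in each coordinate. The quantizer is driven by fresh independent randomness at each time, so Assumption 2.3 holds.

Fix an algorithm. Since the gradients are exact, $x_i(k)$ is a function of the public numbers and of $y_i(0),\ldots,y_i(k-1)$. This function depends on $\vartheta$ only when $i=j_0$.

*A modified system.* Let $|a_{ij}(k)|\le\bar a$ for all $i,j,k$, with $\bar a>0$, and put $\varrho=b/(2N^2\sqrt n\,\bar a)$. Fix a time $K$, which in case (b) is a multiple of $h$, and fix $\mathbf y\in\mathcal Y^K$.

In the modified system, the measurements (2) before time $K$ are set equal to $\mathbf y$. For $k\ge K$, the input of the quantizer is
$$s_i(k)=\sum_ja_{ij}(k)\hat x_j(k),$$
where $\hat x_j(k)$ is the projection of $x_j(k)-x_v(k)$ onto $B(0,\varepsilon(k))$. Then $\|s(k)\|_1\le b/2$, so (B.1) always applies.

Run the original and modified systems with the same weights, public numbers and quantizer randomness. Consider the event that the original measurements begin with $\mathbf y$ and that $\max_j\|x_j(k)-x_v(k)\|\le\varepsilon(k)$ for all $k\ge K$. Because $A(k)$ has zero row sums, the two systems coincide on this event.

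There are countably many pairs $(K,\mathbf y)$. It therefore suffices to prove that, in each modified system,
$$P_\vartheta\{x_v(k)\to\vartheta\}=0\quad\text{for all but countably many }\vartheta.\tag{B.2}$$

*The measurements inside $U$.* In case (a), let $J$ be any finite time interval starting at $K$. In case (b), let $J$ be a block starting at or after $K$. Condition on all public numbers and all measurements before $J$. In both cases, this conditioning does not change the law of the weights in $J$.

Along a fixed sequence $(y(k))_{k\in J}$ of outputs, all the vectors $\hat x_j(k)$ are determined. By (B.1), the conditional probability of this sequence is
$$2^{-Nn|J|}\,E\prod_{k\in J}\Big(1+b^{-2}\sum_{i,j}a_{ij}(k)\langle y_i(k),\hat x_j(k)\rangle\Big),$$
where the expectation is over the weights only. Expanding the product gives
$$2^{-Nn|J|}\Big(1+\sum_\pi b^{-2p}E[a_\pi(0)]\prod_{l=1}^p\langle y_{i_l}(t_l),\hat x_{j_l}(t_l)\rangle\Big),\tag{B.3}$$
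with the sum over all patterns whose times lie in $J$.

Sum (B.3) over the outputs of the nodes outside $U$. There are three kinds of patterns.

1. *Some terminal index $l$ has $i_l\notin U$.* Each $\hat x_j(t)$ depends only on the earlier outputs of $j$ and $v$. The node $i_l$ is neither $v$ nor a later sender. Replacing $y_{i_l}(t_l)$ by its negative therefore changes the sign of factor $l$ and leaves the other factors unchanged. The pattern contributes zero.

2. *All terminal receivers and all senders lie in $U$.* Then all receivers lie in $U$, since a relayed receiver is also a sender. The term depends neither on $\vartheta$ nor on any output outside $U$.

3. *The pattern enters $U$.* Its term vanishes if $p<d$. If $p\ge d$, its absolute value is at most $(\bar a\sqrt n\,\varepsilon_J/b)^d$, where $\varepsilon_J=\max_{k\in J}\varepsilon(k)$.

The constant term and the patterns of the second kind add up to
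$$q_J=2^{-|U|n|J|}\,E\prod_{k\in J}\Big(1+b^{-2}\sum_{i,j\in U}a_{ij}(k)\langle y_i(k),\hat x_j(k)\rangle\Big).$$
Summing successively from the last time in $J$ shows that $q_J$ is a probability mass function for the outputs of $U$ in $J$. Each factor in the product is at least $1/2$, so $q_J\ge2^{-(|U|n+1)|J|}$. The function $q_J$ depends only on the public numbers and the outputs of $U$.

*A common dominating measure.* Let $P^U_\vartheta$ be the joint law of the public numbers and all outputs of $U$ in the modified system.

In case (a), the patterns of the third kind contribute nothing for any $J$. Hence $P^U_\vartheta$ is a probability measure $Q$ that does not depend on $\vartheta$.

In case (b), let $p_J$ be the conditional mass function of the outputs of $U$ in the block $J$, given the public numbers and the earlier outputs of $U$. A block contains at most $(1+N^2)^h$ patterns. Averaging the preceding calculation over the earlier outputs outside $U$ gives $|p_J-q_J|\le C\varepsilon_J^d$. Therefore
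$$\sum\frac{p_J^2}{q_J}=1+\sum\frac{(p_J-q_J)^2}{q_J}\le1+C\varepsilon_J^{2d},$$
where the sums run over the outputs of $U$ in $J$.

Define $Q$ by drawing the public numbers, fixing the initial outputs according to $\mathbf y$, and using the kernels $q_J$ on successive blocks. Again $Q$ does not depend on $\vartheta$. The partial products of $p_J/q_J$ form a $Q$-martingale whose second moments are bounded by
$$\prod_J\big(1+C\varepsilon_J^{2d}\big)<\infty.$$
This martingale converges in $L^2(Q)$, and its limit is a density of $P^U_\vartheta$ with respect to $Q$.

In both cases, $P^U_\vartheta\ll Q$ for every $\vartheta$. The events $\{x_v(k)\to\vartheta\}$ are determined by the public numbers and the outputs of $U$, and they are pairwise disjoint. At most countably many of them have positive $Q$-measure. This proves (B.2). ∎
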